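# Curved constraints and the complexity of pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives dimension-free complexity bounds for equilibrium problems on a bounded set described by smooth convex inequalities, when the diagonal gradient $F$ of the bifunction is Lipschitz continuous and pseudomonotone near that set. First, the problem is regularized by adding curvature to the constraints, while the bifunction is left unchanged. Then, an algorithm is given whose subproblems are quadratic programs with linearized constraints. If $\|F\|$ is bounded away from zero, it needs $O(1/\varepsilon)$ evaluations to find a point that violates the constraints by at most $\varepsilon$ and satisfies the equilibrium inequality exactly. No constraint qualification is required. Finally, lower bounds are proved for randomized methods in high dimension. They match the upper bound up to a squared logarithm, unless the curvature of the constraints dominates. They also show that reducing the gap to $\varepsilon$ takes $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ evaluations if the bound on $\|F\|$ is dropped, or if pseudomonotonicity is weakened to the Minty condition.

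**Keywords.** Equilibrium problems, pseudomonotonicity, linearized constraints, regularization, oracle complexity.

## 1 Introduction

Given a bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and the set $C=\{x: c_i(x)\le 0,\ i=1,\dots,m\}$, the *equilibrium problem* is to

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C. \tag{EP}$$

Bigi and Passacantando [3], extending work of Taji and Fukushima [15], solve (EP) through subproblems in which the nonlinear constraints are linearized. Their aim is to combine cheap subproblems with weak monotonicity assumptions. They prove convergence without a rate, and their assumption still forces the operator $F(x)=\nabla_yf(x,x)$ to be monotone.

The monotone case is now well understood. For Lipschitz operators the optimal number of evaluations has order $1/\varepsilon$ [6, 13, 18]. Rates and lower bounds for methods with linearized constraints are given in [17, 19]. The method of [16] finds weak solutions with $O(1/\varepsilon)$ evaluations of $F$ and $O(1/\sqrt\varepsilon)$ evaluations of the constraint gradients.

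Much of the literature on (EP), however, assumes only pseudomonotonicity [9]. For this class the best dimension-free first-order bound known to us is $O(1/\varepsilon^2)$, even with exact projections onto $C$ [5]. Its proof uses only the *Minty condition*: some $x^*\in C$ satisfies $\langle F(y),y-x^*\rangle\ge0$ for all $y\in C$. (Bounds logarithmic in $1/\varepsilon$ are available at the price of a polynomial dependence on $n$ [2].) Thus, it is natural to ask whether pseudomonotone problems are really harder than monotone ones.

We show that the answer depends on whether the constraints bind. A zero of $F$ is an equilibrium of the unconstrained problem, so a bound $\|F\|\ge\nu$ near $C$ says that no equilibrium survives the removal of the constraints. Under this bound and the assumptions listed below, an $\varepsilon$-solution is found with

$$O\left(\Big(\frac L\nu+M\Big)\frac{R^2}{\varepsilon}+\Big(\frac{LR}{\nu}\Big)^2\right) \tag{1}$$

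evaluations of $F$ and linearizations of the constraints. In high dimension, for $1/(3R)\le M\le L/\nu$ and $\varepsilon\le R/24$, the bound (1) is optimal up to a factor $O(\log^2(2LR/\nu))$. If also $\varepsilon\le\nu/L$, it is optimal up to a constant. Without a bound on $\|F\|$, the classical order $1/\varepsilon^2$ for the gap is optimal up to a squared logarithm.

Section 2 introduces the regularization of the constraints. Section 3 gives the algorithm and proves (1). Section 4 proves the lower bounds.

Norms are Euclidean, $B(z,r)$ is a closed ball, and $C_\delta=\{x:c_i(x)\le\delta,\ i=1,\dots,m\}$. Linear constraints are included among the $c_i$, with an equation written as two inequalities. Sections 2 and 3 use the following assumptions, for a given point $x^0$ and given numbers $0<\varepsilon\le R$, $L>0$ and $M\ge0$.

- The functions $c_i:\mathbb R^n\to\mathbb R$ are convex and differentiable, $C\neq\emptyset$ and $C_\varepsilon\subseteq B(x^0,R)$. On $B(x^0,3R)$ each $\nabla c_i$ is $M$-Lipschitz and $\|\nabla c_i\|\le1$. The last bound fixes the scale of the constraints.
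- For $x\in C_\varepsilon$, the function $f(x,\cdot)$ is convex and differentiable and $f(x,x)=0$. The operator $F(x)=\nabla_yf(x,x)$ is $L$-Lipschitz on $C_\varepsilon$.
- $F$ is *pseudomonotone* on $C_\varepsilon$, that is,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0,\qquad\forall\,x,y\in C_\varepsilon .$$

We call $x$ an *$\varepsilon$-solution* if $x\in C_\varepsilon$ and $f(x,y)\ge0$ for all $y\in C$. The parameter $\nu$ is always taken in $(0,LR]$, and we write $\ell=L/\nu$, so that $\ell R\ge1$. The constants in (1) and in the bounds of Theorem 3.1 and Corollary 3.1 are absolute.

## 2 Curved constraints

The convexity of $f(x,\cdot)$ gives

$$f(x,y)\ge\langle F(x),y-x\rangle. \tag{2}$$

Hence $F$ is pseudomonotone whenever $f$ is, that is, whenever $f(x,y)\ge0$ implies $f(y,x)\le0$.

The concavity type condition of [3] is more restrictive than the pseudomonotonicity of $F$. As recalled there, it implies $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0$ for a continuously differentiable $f$. With $d=y-x$ and $h\in(0,1)$, the function $t\mapsto f(x+td,x+(t+h)d)$ is then nondecreasing on $[0,1-h]$. Comparing its endpoint values, dividing by $h$ and letting $h\downarrow0$ shows that $F$ is monotone.

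For a nonempty closed convex set $K\subseteq C_\varepsilon$, let

$$\operatorname{Sol}(K)=\{x\in K:\langle F(x),y-x\rangle\ge0\ \ \forall\,y\in K\}.$$

This is the solution set of the equilibrium problem on $K$. It is nonempty, since a variational inequality with a continuous operator on a nonempty compact convex set has a solution [7]. Pseudomonotonicity gives

$$\langle F(y),y-x^*\rangle\ge0,\qquad\forall\,x^*\in\operatorname{Sol}(K),\ \forall\, y\in K. \tag{3}$$

For $\alpha\ge0$, consider the usual gap functions

$$\phi_\alpha(x)=\max_{y\in C}\{-f(x,y)-\alpha\|y-x\|^2/2\},$$

and put $\phi=\phi_0$. Neither descent on these functions nor regularization of $F$ carries over directly from the monotone case.

**Example 2.1.** Let $C=[0,7\pi/2]$ and $f(x,y)=(2+\sin x)(y-x)$. The operator $F(x)=2+\sin x$ is positive, hence pseudomonotone, and $0$ is the only solution. We have $\phi_\alpha(x)=\max\{F(x)d-\alpha d^2/2:0\le d\le x\}$. Replacing $d$ by $5d/7$ shows that $\phi_\alpha(5\pi/2)>\phi_\alpha(7\pi/2)$. Thus, every $\phi_\alpha$ has a local minimizer on $C$ that does not solve (EP). Moreover, the regularized operator $F(x)+(x-\pi-4)/2$ is positive at $\pi/2$ and negative at $3\pi/2$, so it is not pseudomonotone.

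Another approach is suggested by the proof of [3, Theorem 2.2]. It discards a term containing the Hessians $\nabla^2c_i$ weighted by the multipliers, and this term has the same effect as strong monotonicity. We therefore add curvature to the constraints. Since $F$ does not change, (3) remains valid.

That curved feasible sets help when a gradient does not vanish goes back to Levitin and Polyak [11]. Curvature is added on purpose in [12] for convex and online optimization, and strongly convex sets are used in [8] for monotone variational inequalities.

For a convex function $q:\mathbb R^n\to[-\varepsilon,+\infty)$, put

$$K(q)=\{x:c_i(x)+q(x)\le0,\ i=1,\dots,m\}\subseteq C_\varepsilon.$$

Adding curvature around a ball that contains a solution keeps a solution in that ball.

**Lemma 2.1.** *Let $q$ be convex and $q'=q+a(\|\cdot-z\|^2-r^2)$ with $a>0$. Suppose $q\ge-\varepsilon$ and $q'\ge-\varepsilon$. If $\operatorname{Sol}(K(q))$ meets $B(z,r)$, then so does $\operatorname{Sol}(K(q'))$.*

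**Proof.** Let $x^*\in\operatorname{Sol}(K(q))\cap B(z,r)$. Then $x^*\in K(q')$, so there exists $w\in\operatorname{Sol}(K(q'))$. We may suppose $\|w-z\|>r$. Then $c_i(w)+q(w)<0$ for all $i$, so $w$ is interior to $K(q)$.

Applying (3) on $K(q')$ gives $\langle F(x^*),x^*-w\rangle\ge0$. Since $x^*$ minimizes the linear function $\langle F(x^*),\cdot\rangle$ over $K(q)$, so does the interior point $w$. Therefore $F(x^*)=0$, and $x^*\in\operatorname{Sol}(K(q'))$. □

We apply the lemma repeatedly, with shrinking balls and growing weights, as in the recursive regularization of objective functions [1]. Put

$$\sigma=\frac{\varepsilon}{70R^2},\qquad r_k=4^{-k}R,\qquad s_k=(2^{k+1}-1)\sigma.$$

Given centres $z^0=x^0,z^1,\dots,z^k$, define

$$q_k(x)=-\frac\varepsilon2+\sum_{j=0}^k2^{j-1}\sigma\big(\|x-z^j\|^2-r_j^2\big),\qquad K_k=K(q_k). \tag{4}$$

In particular $K_{-1}=C_{\varepsilon/2}$. The Hessian of $q_k$ is $s_kI$, and

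$$q_k\ge-\frac\varepsilon2-\frac47\sigma R^2\ge-\frac{3\varepsilon}4. \tag{5}$$

We call the centres *admissible* if $\operatorname{Sol}(K_j)$ meets $B(z^j,r_j)\cap B(z^{j+1},r_{j+1})$ for all $0\le j<k$.

The sets $K_k$ need not contain $C$. Nevertheless, their solutions near $z^k$ satisfy the equilibrium inequality on all of $C$, with a margin.

**Theorem 2.1.** *Let $z^0,\dots,z^k$ be admissible. Then:*

*a) $\operatorname{Sol}(K_k)$ meets $B(z^k,r_k)$;*

*b) $B(z^k,3r_k)\subseteq B(x^0,3R)$, and $\|\nabla q_k\|\le6\sigma R\le1$ on $B(z^k,3r_k)$;*

*c) every $x^*\in\operatorname{Sol}(K_k)\cap B(z^k,r_k)$ satisfies*

$$\langle F(x^*),y-x^*\rangle\ge\frac\varepsilon4\|F(x^*)\|,\qquad\forall\,y\in C. \tag{6}$$

**Proof.** a) The set $\operatorname{Sol}(K_{k-1})$ meets $B(z^k,r_k)$. For $k\ge1$ this follows from admissibility, and for $k=0$ from $C\subseteq K_{-1}\subseteq B(x^0,R)$. Now apply Lemma 2.1.

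b) Admissibility gives $\|z^{j+1}-z^j\|\le5r_j/4$, hence $B(z^{j+1},3r_{j+1})\subseteq B(z^j,3r_j)$. Thus, any $x\in B(z^k,3r_k)$ satisfies $\|x-z^j\|\le3r_j$ for all $j\le k$, and

$$\|\nabla q_k(x)\|\le\sum_{j=0}^k2^j\sigma\cdot3r_j\le6\sigma R\le 1.$$

c) The same distance bounds give $q_k(x^*)\le-\varepsilon/2+4\sigma R^2\sum_j8^{-j}\le-\varepsilon/2+5\sigma R^2$. Let $p\in C_{\varepsilon/4}$. Since $\|p-x^*\|\le2R$, we have

$$b:=q_k(x^*)+\langle\nabla q_k(x^*),p-x^*\rangle\le-\frac\varepsilon2+17\sigma R^2<-\frac\varepsilon4.$$

Put $x_\theta=x^*+\theta(p-x^*)$ for $\theta\in(0,1)$. Since $c_i$ is convex and $q_k$ is quadratic,

$$c_i(x_\theta)+q_k(x_\theta)\le(1-\theta)\big[c_i(x^*)+q_k(x^*)\big]+\theta\Big(\frac\varepsilon4+b\Big)+\frac{\theta^2s_k}2\|p-x^*\|^2.$$

The right-hand side is negative for small $\theta$. Hence $x_\theta\in K_k$, and $\langle F(x^*),p-x^*\rangle\ge0$.

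If $y\in C$, the bound $\|\nabla c_i\|\le1$ gives $B(y,\varepsilon/4)\subseteq C_{\varepsilon/4}$. Minimizing over $p$ in this ball yields (6). □

## 3 Solution method

By Theorem 2.1, it is enough to divide by four the distance to a solution of a problem with strongly convex constraints. Consider differentiable functions $g_1,\dots,g_m$, a ball $B(z,r)$ and numbers $0<s\le H$ such that

$$\begin{cases}
K=\{x:g_i(x)\le0,\ i=1,\dots,m\}\subseteq C_\varepsilon,\\
g_i-s\|\cdot\|^2/2\ \text{ is convex},\\
\|\nabla g_i\|\le2\ \text{ and }\ \nabla g_i\ \text{ is $H$-Lipschitz on } B(z,3r).
\end{cases} \tag{7}$$

Put

$$\rho=\frac r8,\qquad \Delta=\min\left\{\rho\sqrt{\frac{s}{16H+200\ell}},\ \frac1{50\ell}\right\},\qquad\gamma_1=8H\Delta^2,\qquad\gamma_2=\frac{s\rho^2}2. \tag{8}$$

Then

$$4\Delta\le\rho,\qquad\gamma_2-\gamma_1\ge100\,\ell\Delta^2. \tag{9}$$

One linearization at $x$ provides two polyhedra $P_2(x)\subseteq P_1(x)$, namely

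$$P_j(x)=\{y:g_i(x)+\langle\nabla g_i(x),y-x\rangle\le-\gamma_j,\ i=1,\dots,m\}.$$

The points of $P_1(x)$ close to $x$ belong to $K$, while the points of $K$ far from $x$ belong to $P_2(x)$.

As in [10, 14], we separate the current point from the solutions by evaluating $F$ at a trial point. The space between the two polyhedra will guarantee a deep cut. For $x\in B(z,2r)$, define a polyhedron $S(x)$ as follows.

**(i)** If no point of $P_2(x)$ is at distance less than $\Delta$ from $x$, set $S(x)=P_2(x)$.

**(ii)** Otherwise, let $x'$ be the projection of $x$ onto $P_2(x)$, and let $v=F(x')/\|F(x')\|$. For $\alpha=1/\Delta,\ 1/(2\Delta),\ 1/(4\Delta),\dots$ compute

$$y_\alpha=\arg\min\{\langle v,y-x\rangle+\alpha\|y-x\|^2/2:\ y\in P_1(x)\} \tag{10}$$

until $\|y_\alpha-x\|\ge2\Delta$ or $\alpha\le25\ell$. Call the last point $\bar y$ and set

$$S(x)=\{w\in P_2(x):\langle F(\bar y),w-\bar y\rangle\le0\}.$$

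The construction is *interrupted* as soon as a value of $F$ with norm less than $\nu$ is met. Problem (10) has the form that defines the gap functions of [3, 15]. The search over $\alpha$ needs no new evaluation of $F$ or of the constraints.

**Lemma 3.1.** *Suppose (7) holds and $x\in B(z,2r)$. Then $F$ is evaluated only at points of $K$. If the construction is not interrupted, then:*

*a) $\|w-x\|\ge\Delta$ for all $w\in S(x)$;*

*b) $S(x)$ contains every $x^*\in\operatorname{Sol}(K)$ with $\|x^*-x\|\ge\rho$.*

**Proof.** Consider case (ii). The optimality condition for (10) is

$$\langle v,y_\alpha-p\rangle\le\alpha\langle y_\alpha-x,p-y_\alpha\rangle,\qquad\forall\,p\in P_1(x). \tag{11}$$

The point $y_\alpha$ is the projection of $x-v/\alpha$ onto $P_1(x)$. The distance from $x$ to $P_1(x)$ is less than $\Delta$ and projections are nonexpansive, so $\|y_\alpha-x\|<2\Delta$ for $\alpha=1/\Delta$.

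Next, put $a=y_\alpha-x$ and $b=y_{\alpha/2}-x$. Adding (11) for $\alpha$ and for $\alpha/2$, each tested at the other minimizer, gives

$$0\le\langle2a-b,b-a\rangle\le(2\|a\|-\|b\|)(\|b\|-\|a\|).$$

Hence $\|b\|\le2\|a\|$, and the stopping rule yields $\|\bar y-x\|<4\Delta$.

Any $p\in P_1(x)$ with $\|p-x\|\le4\Delta$ lies in $B(z,3r)$ and satisfies $g_i(p)\le-\gamma_1+H(4\Delta)^2/2=0$. Thus $x',\bar y\in K$.

a) Only case (ii) needs a proof. Suppose $w\in S(x)$ and $\|w-x\|<\Delta$. Put $\beta=50\ell\Delta^2\le\Delta$ and $p=w-\beta v$. Then $\|p-x\|\le2\Delta$. Moreover, $p\in P_1(x)$ by (9) and $\|\nabla g_i(x)\|\le2$. With $d=\|\bar y-x\|$, inequality (11) gives

$$\langle v,\bar y-p\rangle\le\alpha\,d\,(2\Delta-d)\le25\ell\Delta^2,$$

because either $d\ge2\Delta$ or $\alpha\le25\ell$. Therefore $\langle v,w-\bar y\rangle\ge\beta-25\ell\Delta^2=25\ell\Delta^2$.

Let $\bar v=F(\bar y)/\|F(\bar y)\|$. The vectors $\nu v$ and $\nu\bar v$ are the projections of $F(x')$ and $F(\bar y)$ onto $B(0,\nu)$, so $\|v-\bar v\|\le\ell\|x'-\bar y\|$. Since $\langle\bar v,w-\bar y\rangle\le0$, we reach the contradiction

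$$25\ell\Delta^2\le\langle v-\bar v,w-\bar y\rangle\le\ell\,\|x'-\bar y\|\,\|w-\bar y\|<25\ell\Delta^2.$$

b) Strong convexity gives

$$g_i(x)+\langle\nabla g_i(x),x^*-x\rangle\le g_i(x^*)-\frac s2\|x^*-x\|^2\le-\gamma_2.$$

Thus $x^*\in P_2(x)$. In case (ii), the remaining inequality is (3) at $\bar y\in K$. □

An *iteration* builds $S(x)$ and moves $x$ by the distance $\Delta$ towards its projection onto $S(x)$. If $S(x)$ is empty, $x$ is left unchanged.

**Lemma 3.2.** *Suppose (7) holds and $x^*\in\operatorname{Sol}(K)\cap B(z,r)$. The iterates starting from $z$ remain in $B(x^*,r)\subseteq B(z,2r)$. If no interruption occurs, the point reached after $\lceil r^2/\Delta^2\rceil$ iterations lies in $B(x^*,r/4)$.*

**Proof.** Let $x\in B(x^*,r)$ and let $x^+$ be the next iterate. If $\|x-x^*\|<\rho$, then $\|x^+-x^*\|\le\rho+\Delta\le r/4$.

Otherwise $x^*\in S(x)$ by Lemma 3.1. Let $w$ be the projection of $x$ onto $S(x)$, and let $e=(w-x)/\|w-x\|$. Then $\langle e,x^*-x\rangle\ge\|w-x\|\ge\Delta$, and so

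$$\|x^+-x^*\|^2=\|x+\Delta e-x^*\|^2\le\|x-x^*\|^2-\Delta^2. \tag{12}$$

Therefore, the iterates cannot leave $B(x^*,r)$, and they cannot leave $B(x^*,r/4)$ once they enter it. If the last one were outside the smaller ball, (12) would hold at every iteration. Summing would show that its squared distance from $x^*$ is at most zero, a contradiction. □

**Algorithm**

(0) Choose $\nu\in(0,LR]$. Set $z^0=x^0$ and $k=0$.

(1) With $q_k$ given by (4), set $g_i=c_i+q_k$, $z=z^k$, $r=r_k$, $s=s_k$ and $H=M+s_k$. Compute the parameters (8).

(2) Perform $N_k=\lceil r^2/\Delta^2\rceil$ iterations from $z^k$, and call the final point $z^{k+1}$. If a point with $\|F\|<\nu$ is met, *STOP* and return it.

(3) If $r_{k+1}\le\varepsilon/(16\ell R)$, *STOP* and return $z^{k+1}$. Otherwise set $k=k+1$ and go to Step 1.

**Theorem 3.1.** *Under the assumptions of Section 1, the algorithm stops after*

$$O\big((\ell+M)R^2/\varepsilon+\ell^2R^2\big)$$

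*iterations. Each uses one linearization of the constraints, at most two evaluations of $F$, and $O(\log(2(\ell+M)R^2/\varepsilon))$ projections onto polyhedra. The returned point $\bar x$ lies in $C_\varepsilon$, and either $\|F(\bar x)\|<\nu$ or*

$$f(\bar x,y)\ge\langle F(\bar x),y-\bar x\rangle\ge0,\qquad\forall\,y\in C. \tag{13}$$

*In particular, if $\|F\|\ge\nu$ on $C_\varepsilon$, then $\bar x$ is an $\varepsilon$-solution.*

**Proof.** The single centre $z^0$ is admissible. Suppose $z^0,\dots,z^k$ are admissible. By (5) and Theorem 2.1 b), the data of Step 1 satisfy (7). By Theorem 2.1 a), there exists $x^*\in\operatorname{Sol}(K_k)\cap B(z^k,r_k)$.

If Step 2 is interrupted, the returned point lies in $K_k\subseteq C_\varepsilon$ by Lemma 3.1. Otherwise Lemma 3.2 gives $\|z^{k+1}-x^*\|\le r_{k+1}$, so $z^0,\dots,z^{k+1}$ are admissible.

Suppose the algorithm stops at Step 3, and put $\bar x=z^{k+1}$ and $\bar r=r_{k+1}\le\varepsilon/16$. By (5), $c_i(\bar x)\le c_i(x^*)+\bar r\le\varepsilon$. If $\|F(\bar x)\|\ge\nu$, then $L\le\ell\|F(\bar x)\|$. For $y\in C$, inequality (6) gives

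$$\begin{aligned}
\langle F(\bar x),y-\bar x\rangle&=\langle F(x^*),y-x^*\rangle+\langle F(\bar x)-F(x^*),y-x^*\rangle+\langle F(\bar x),x^*-\bar x\rangle\\
&\ge\frac\varepsilon4\big(\|F(\bar x)\|-L\bar r\big)-2RL\bar r-\bar r\,\|F(\bar x)\|\\
&\ge\|F(\bar x)\|\Big(\frac\varepsilon4-4\ell R\bar r\Big)\ \ge\ 0,
\end{aligned}$$

where we used $\varepsilon\le R$ and $\ell R\ge1$. Together with (2), this proves (13).

It remains to count. From (8) and $s_k\ge2^k\sigma$ we get

$$N_k\le1+\frac{64\,[16(M+s_k)+200\ell]}{s_k}+2500\,\ell^2r_k^2\le1025+\frac{12800(\ell+M)}{2^k\sigma}+\frac{2500\,\ell^2R^2}{16^k}.$$

Step 2 is executed at most $\lceil\log_4(16\ell R^2/\varepsilon)\rceil=O(\ell R^2/\varepsilon)$ times. Summing the geometric series gives the bound on the iterations.

Each iteration computes at most $4+\log_2(1/(25\ell\Delta))$ projections. The bound on their number follows from

$$\frac1{\ell\Delta}\le\frac R{r_k}\cdot\frac{r_k}\Delta\le\frac{16\ell R^2}{\varepsilon}\sqrt{N_k}. \qquad\square$$

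For a fixed problem, the hypothesis $\|F\|\ge\nu$ reduces to a condition on the solutions. Any zero of $F$ in $C$ solves (EP). Hence, if $F$ vanishes at no solution, compactness gives $\nu>0$ such that $\|F\|\ge\nu$ on $C_\varepsilon$ for all small $\varepsilon$. The rate is then $O(1/\varepsilon)$.

**Corollary 3.1.** *a) Suppose $c_i(\hat y)\le-\delta$ for all $i$, for some $\hat y$ and $\delta\ge\varepsilon$, and $\|F\|\ge\nu$ on $C$. Within the number of iterations (1), one finds a feasible point $\bar x\in C$ with $\phi(\bar x)\le2R\varepsilon\|F(\bar x)\|/\delta$. The assumptions on $F$ are needed only on $C$.*

*b) Suppose every $c_i$ is strongly convex with modulus $s$, and $\|F\|\ge\nu$ on $C$. A point within $4^{-k}R$ of a solution is found in $O(k(\ell+M)/s+\ell^2R^2)$ iterations.*

*c) Let $0<\eta\le LR^2$ and $\varepsilon=\eta/(LR)$. Without any lower bound on $\|F\|$, a point $\bar x\in C_\varepsilon$ with $\phi(\bar x)\le\eta$ is found in $O\big((LR^2/\eta)^2+MLR^3/\eta\big)$ iterations.*

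**Proof.** a) Apply Theorem 3.1 to the constraints $c_i+\varepsilon$. Their relaxed feasible set is $C$. For $y\in C$, the point $y+(\varepsilon/\delta)(\hat y-y)$ satisfies the new constraints and is within $2R\varepsilon/\delta$ of $y$. Use (13) at this point and then (2).

b) Fix a solution and apply Lemma 3.2 with $g_i=c_i$ and $H=M$, successively for the radii $r_0,\dots,r_{k-1}$. As in Theorem 2.1 b), the balls in (7) stay inside $B(x^0,3R)$. Stage $j$ takes $O((\ell+M)/s+\ell^2r_j^2)$ iterations.

c) Take $\nu=\eta/(2R)$. If $\|F(\bar x)\|<\nu$, then (2) gives $\phi(\bar x)\le\eta$. Otherwise (13) gives $\phi(\bar x)\le0$. □

Unlike the methods of [3, 15], the algorithm uses neither a penalty parameter nor a Slater point, and no multiplier appears in (1). It does require bounds for $L$, $M$ and $R$. We have not tried to optimize the constants. For monotone problems and weak solutions, the method of [16] needs fewer constraint gradients as $\varepsilon\downarrow0$.

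## 4 Lower bounds

In this section $f(x,y)=\langle F(x),y-x\rangle$, so one evaluation of $F$ reveals the whole function $f(x,\cdot)$. A *method* knows all the data except $F$. It evaluates $F$ at adaptively chosen points of $B(0,3R)$ and returns a point of this ball. It may use randomness and unlimited computation.

Write $x=(w,t)\in\mathbb R^{n-1}\times\mathbb R$, and take

$$c_1(x)=\frac{\|w\|^2-R^2/4}{6R},\qquad c_2(x)=-t,\qquad c_3(x)=t-\frac R4. \tag{14}$$

For $\varepsilon\le R/24$, these constraints satisfy the assumptions of Section 1 with $x^0=0$ and $M=1/(3R)$. They also satisfy the Slater condition. If $F(w,t)=(G(w),\mu)$ for a constant $\mu\ge0$, then

$$\phi(w,t)=\langle G(w),w\rangle+\frac R2\|G(w)\|+\mu t. \tag{15}$$

The main ingredient is a pseudomonotone field of unit vectors that reveals its coordinates one at a time. Let $T\ge2$. For $\xi\in\mathbb R^T$ put $b_j(\xi)=2e^{-\xi_j}$. Define a probability vector $p(\xi)\in\mathbb R^T$ by

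$$p_1(\xi)+\dots+p_j(\xi)=\min\{1,\ b_1(\xi)+\dots+b_j(\xi)\},\qquad j<T,$$

with the remaining mass assigned to $p_T(\xi)$. Set $U(\xi)=-p(\xi)/\|p(\xi)\|$.

**Lemma 4.1.** *a) $U$ is $\sqrt2$-Lipschitz and pseudomonotone on $\mathbb R^T$.*

*b) Suppose $\xi_k\le\ln2$ for some $k<T$. Then $U(\xi)$ is determined by $\xi_1,\dots,\xi_{k-1}$, its coordinates after the $k$-th vanish, and $\langle U(\xi),\xi\rangle\ge-\sqrt T\ln(2T)$.*

**Proof.** a) Let $l$ be the first index smaller than $T$ with $b_1+\dots+b_l\ge1$, and let $l=T$ if there is none. Then

$$p_j=b_j\quad(j<l),\qquad p_l=1-\sum_{j<l}b_j,\qquad p_j=0\quad(j>l).$$

The map $p$ is locally Lipschitz, and $l$ is locally constant outside finitely many smooth hypersurfaces. Off these hypersurfaces, the derivative $p'$ in a direction $h$ satisfies

$$\|p'\|^2=\sum_{j<l}p_j^2h_j^2+\Big(\sum_{j<l}p_jh_j\Big)^2\le2\|p\|^2\|h\|^2.$$

The derivative of $p/\|p\|$ has norm at most $\|p'\|/\|p\|$. Hence $U$ is $\sqrt2$-Lipschitz.

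Put $a_j(\xi)=p_j(\xi)/b_j(\xi)$. The vector $a(\xi)$ has the form $(1,\dots,1,\theta,0,\dots,0)$, where $\theta>0$ is in position $l$ and $\theta\le1$ unless $l=T$. Any two such vectors are comparable componentwise. For $\xi,\zeta\in\mathbb R^T$, the inequality $u\ge1-e^{-u}$ gives

$$\langle p(\xi),\zeta-\xi\rangle\ge1-\sum_jp_j(\xi)e^{\xi_j-\zeta_j}=\sum_j\big[a_j(\zeta)-a_j(\xi)\big]\,b_j(\zeta). \tag{16}$$

Suppose $\langle U(\xi),\zeta-\xi\rangle\ge0$. Then the last sum in (16) is nonpositive, so comparability forces $a(\zeta)\le a(\xi)$. Exchanging $\xi$ and $\zeta$ in (16) gives $\langle p(\zeta),\xi-\zeta\rangle\ge0$, that is, $\langle U(\zeta),\zeta-\xi\rangle\ge0$.

b) The first two claims follow from $b_k(\xi)\ge1$. If $p_j>0$, then $j\le k$ and $p_j\le b_j$, so $\xi_j\le\ln(2/p_j)$. The entropy of $p$ is at most $\ln T$, and hence $\langle p,\xi\rangle\le\ln(2T)$. The last claim follows since $\|p\|\ge1/\sqrt T$. □

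We hide the coordinates by a random rotation. The technique is standard (see [4]), and we include the short proof that we need. Let $V$ range over the $(n-1)\times T$ matrices with orthonormal columns $v_1,\dots,v_T$.

**Lemma 4.2.** *Let $\tau>0$ and $n\ge T+36T^2R^2/\tau^2$. Let $F_V$ be a family of operators. Suppose that for each $k<T$ there is a continuous map $A_k$ such that*

$$F_V(w,t)=A_k(w,t,v_1,\dots,v_k)\quad\text{whenever }\ |\langle v_j,w\rangle|\le\tau\ \text{ for all } j\ge k.$$

*For any method with at most $T-2$ evaluations there exists $V$ such that, with probability at least $3/4$, the output $(w,t)$ on $F_V$ satisfies $|\langle v_{T-1},w\rangle|\le\tau$ and $|\langle v_T,w\rangle|\le\tau$.*

**Proof.** We may assume that the method makes exactly $T-2$ evaluations, and we regard its output as point number $T-1$. Choose $V$ uniformly at random. Consider the auxiliary run in which the $k$-th query $(w^k,t^k)$ is always answered by $A_k$.

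In this run, $w^k$ depends only on the method's randomness and on $v_1,\dots,v_{k-1}$. Conditionally on these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Thus $\mathbb E\langle v_j,w^k\rangle^2\le9R^2/(n-T)$.

By Markov's inequality and a union bound, with probability at least $3/4$ we have $|\langle v_j,w^k\rangle|\le\tau$ for all $k<T$ and $j\ge k$. On this event, induction on $k$ shows that the auxiliary run coincides with the true one. Averaging over $V$ gives the claim. □

For $\kappa\ge1$ put

$$\Lambda(\kappa)=\frac{\kappa^2}{128\ln^2(2\kappa)}.$$

We call $N$ a *lower bound* for a task on a class of operators if the following holds for all sufficiently large $n$: every method with at most $N-3$ evaluations fails with probability at least $3/4$ on some member of the class.

**Theorem 4.1.** *Let $C$ be given by (14), $0<\varepsilon\le R/24$, $0<\nu\le LR$ and $\ell=L/\nu$. Consider operators that are $L$-Lipschitz on $\mathbb R^n$.*

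*a) For pseudomonotone operators with $\|F\|\ge\nu$, a lower bound for finding $x\in C_\varepsilon$ with $\phi(x)\le\nu\varepsilon$ is*

$$\max\left\{\frac{\ell R^2}{128\,\varepsilon},\ \Lambda(\ell R)\right\}.$$

*In particular, it is a lower bound for finding an $\varepsilon$-solution.*

*b) For all pseudomonotone operators and $0<\eta\le LR^2/5$, a lower bound for finding $x$ with $\phi(x)\le\eta$ is $\Lambda\big(LR^2/(5\eta)\big)$.*

*c) For operators with $\|F\|\ge\nu$ that satisfy the Minty condition on $C$, a lower bound for finding $x\in C_\varepsilon$ with $\phi(x)\le\nu\varepsilon$ is $\Lambda\big(\ell R^2/(9\varepsilon)\big)$.*

**Proof.** A lower bound smaller than $3$ is vacuous, so we may suppose $T\ge2$ in each construction below.

Given $\mu\in(0,LR]$, put $\lambda=L/(\sqrt2\mu)$ and $T=\lfloor\Lambda(LR/\mu)\rfloor$. This choice ensures $\sqrt{2T}\ln(2T)\le LR/(4\mu)$. Define

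$$G_\mu(w)=\mu\,V\,U(\lambda V^{\top}w).$$

By Lemma 4.1 a), $G_\mu$ is $L$-Lipschitz and pseudomonotone, and it has constant norm $\mu$. By Lemma 4.1 b), the operators $(G_\mu(w),\text{constant})$ satisfy the hypothesis of Lemma 4.2 with $\tau=(\ln2)/\lambda$. Moreover, if $|\langle v_{T-1},w\rangle|\le\tau$, then

$$\langle G_\mu(w),w\rangle+\frac R2\|G_\mu(w)\|\ge-\frac\mu\lambda\sqrt T\ln(2T)+\frac{\mu R}2\ge\frac{\mu R}4. \tag{17}$$

Thus, for a suitable $V$, the output of a method with at most $T-2$ evaluations satisfies (17) with probability at least $3/4$.

a) Take $F(w,t)=(G_\nu(w),0)$. By (15) and (17), $\phi(x)\ge\nu R/4>\nu\varepsilon$. This proves the bound $\Lambda(\ell R)$.

The other bound already holds for monotone operators, and its order is known [13]. We derive the form needed here from a chain with flat gates, a device also used in [20]. Let $T$ be the largest integer smaller than $\ell R^2/(128\varepsilon)$. Put $a=R/(4\sqrt T)$, $\tau=a/(2T)$ and $\chi(u)=\operatorname{sign}(u)\max\{|u|-\tau,0\}$. Define

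$$G(w)=w-av_1-\sum_{j=1}^{T-1}\chi(\langle v_j,w\rangle)\,v_{j+1},\qquad F(w,t)=\Big(\frac L2G(w),\ \nu\Big).$$

The map $G$ is the identity minus a nonexpansive map. Hence $F$ is monotone and $L$-Lipschitz. Also $\|F\|\ge\nu$, and Lemma 4.2 applies.

If $|\langle v_T,w\rangle|\le\tau$, the bound $|u-\chi(u)|\le\tau$ gives

$$\sum_{j=1}^T\langle G(w),v_j\rangle\le T\tau-a=-\frac a2,$$

so $\|G(w)\|\ge a/(2\sqrt T)=R/(8T)$.

Moreover, $G$ vanishes at $w^*=\sum_j(a-(j-1)\tau)v_j$, and $\|w^*\|\le R/4$. Monotonicity therefore gives $\langle G(w),w\rangle\ge\langle G(w),w^*\rangle\ge-R\|G(w)\|/4$. If $x\in C_\varepsilon$, then $t\ge-\varepsilon$, and (15) yields

$$\phi(x)\ge\frac{LR^2}{64T}-\nu\varepsilon>\nu\varepsilon.$$

b) Take $\mu=5\eta/R$ and $F(w,t)=(G_\mu(w),0)$. Then (15) and (17) give $\phi(x)\ge5\eta/4$.

c) Take $\mu=9\nu\varepsilon/R$ and $F(w,t)=(G_\mu(w),\nu)$. Let $w^*$ solve the variational inequality of $G_\mu$ on $B(0,R/2)$. Since $G_\mu$ is pseudomonotone,

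$$\langle F(w,t),(w,t)-(w^*,0)\rangle=\langle G_\mu(w),w-w^*\rangle+\nu t\ge0,\qquad\forall\,(w,t)\in C.$$

Thus, the Minty condition holds. On the other hand, an output $x\in C_\varepsilon$ satisfying (17) has $\phi(x)\ge9\nu\varepsilon/4-\nu\varepsilon>\nu\varepsilon$. □

Theorem 3.1 and Theorem 4.1 a) give the optimality claims of Section 1. In particular, when $\varepsilon\le\nu/L$ the second term of (1) is dominated by the first, and no logarithm is lost.

Part b) shows that the rate of [5] and of Corollary 3.1 c) is optimal up to a squared logarithm. Hence pseudomonotone problems are, in general, strictly harder than monotone ones. Part c) shows that the faster rate of Theorem 3.1 cannot follow from the Minty condition on $C$ and the bound on $\|F\|$ alone. The algorithm relies on having (3) on every curved set $K_k$.

Two questions remain open. One is whether the logarithm in $\Lambda$ can be removed. The other is the optimal number of linearizations when they are counted separately from the evaluations of $F$, or when $M$ is much larger than $L/\nu$.

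## References

[1] Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Advances in Neural Information Processing Systems **31** (2018)

[2] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[3] Bigi, G., Passacantando, M.: Gap functions and penalization for solving equilibrium problems with nonlinear constraints. Comput. Optim. Appl. **53**, 323–346 (2012)

[4] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)

[5] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)

[6] Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. Conference on Learning Theory (2020)

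[7] Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)

[8] Hough, M.: Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104 (2026)

[9] Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)

[10] Konnov, I.V.: Combined Relaxation Methods for Variational Inequalities. Springer, Berlin (2001)

[11] Levitin, E.S., Polyak, B.T.: Constrained minimization methods. USSR Comput. Math. Math. Phys. **6**, 1–50 (1966)

[12] Molinaro, M.: Curvature of feasible sets in offline and online optimization. arXiv:2002.03213 (2020)

[13] Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)

[14] Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)

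[15] Taji, K., Fukushima, M.: A new merit function and a successive quadratic programming algorithm for variational inequality problems. SIAM J. Optim. **6**, 704–713 (1996)

[16] Wu, Y., Luo, Q., Ouyang, Y.: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026)

[17] Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C.: Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981 (2026)

[18] Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. International Conference on Machine Learning (2021)

[19] Zhang, L., He, N., Muehlebach, M.: Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859 (2024)

[20] Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460 (2026)
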